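# A Simpler Proof of the Error Bound for Source-Space Guidance via Empirical Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be steered toward a reward by tilting its source distribution. Wang, Keller, Transue, Brown, Strohmer and Wang showed that the resulting 2-Wasserstein error is at most a constant times the $L_2$ error of the learned transport map. Their proof solves a weighted Poisson equation and applies the Benamou–Brenier formula. We give a short proof from the law of large numbers and the Cauchy–Schwarz inequality. It uses no partial differential equation, no Kantorovich duality and no optimal map. For a Gaussian source our constant improves the published one. For a general source it restores a missing square root, without which the bound is false. The same argument gives the end-to-end guarantee for Source Parallel Tempering, with an explicit rate and a prefactor that depends on the temperature ladder.

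## 1. Introduction

Flow-based generative models represent a data distribution $p$ as the image of a source distribution $q$ under a map $T$. In test-time guidance one is given a reward $R$ and a strength $\beta>0$, and wants samples from

$$\tilde p(dx)\propto e^{\beta R(x)}\,p(dx).$$

Only a learned map $T_\theta$ is available. Source-space methods draw $z$ from $\tilde q_\theta\propto e^{\beta R\circ T_\theta}q$ and return $T_\theta(z)$. The main theorem of Wang et al. [1, Theorems 3.3 and A.7] justifies this procedure:

$$W_2\big(\tilde p,[T_\theta]_\sharp\tilde q_\theta\big)\le C\epsilon,\qquad \epsilon^2=\mathbb E_q\|T-T_\theta\|^2. \tag{1}$$

The difficulty is that the error in the map also changes the weights on the source. Leaving the common mass in place and moving the rest only gives a bound of order $\sqrt\epsilon$. The earlier arguments that reach order $\epsilon$ construct a velocity field or a dual potential. We show that neither is needed.

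### 1.1. Our Contribution

We prove (1) by differentiating the mean of one statistic: the distance from the empirical measure of $n$ independent points to a fixed target. This statistic is $n^{-1/2}$-Lipschitz, while the score of the sample has size $n^{1/2}\epsilon$. The powers of $n$ cancel, and (1) follows as $n\to\infty$. About $W_2$ we use only its definition and the triangle inequality. We also drop the assumption that $q$ has a density.

We then prove geometric convergence of Source Parallel Tempering (SPT) and the end-to-end bound [1, Theorem 4.2 and Corollary 4.4]. These proofs need no log-Sobolev inequality and no spectral gap theorem for tempering.

Two explicit constants in the appendix of [1] require comment.

- Theorem A.7 of [1] contains the factor $C_qe^{2\beta M_R}$, where $C_q$ is the Poincaré constant of $q$ and $|R|\le M_R$. We obtain its square root. This implies the printed bound whenever the factor is at least one, as it is for the standard Gaussian. Without that restriction the printed bound is false (Remark A.6).
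- Theorem A.9 and Corollary A.11 of [1] state a sampling prefactor that does not depend on the number of chains, but its derivation has a gap (Remark 4.3). We recover that prefactor for ladders with $K\le30$, and for longer ones under an explicit condition. For the remaining ladders we prove convergence only with a ladder-dependent prefactor.

### 1.2. Additional Related Works

The statistic we use, and its Lipschitz bound, come from Gozlan [3]. He combined them with a large deviation lower bound to derive Talagrand's inequality from concentration. A truncated version appears in Lacker and Yeung [4]. Our step is to replace large deviations by the covariance identity behind the Cramér–Rao inequality. We have not seen this argument elsewhere.

Bounds on $W_2$ by a Poincaré constant and a Fisher information or $\chi^2$-divergence are known. Dolera and Mainini [5, Theorem 2.1(iii)] prove the closest one, using an elliptic equation and the Benamou–Brenier formula as [1] does. Peyre [6] also starts from that formula. The shortest earlier route we know is the Hopf–Lax interpolation of Kuwada and Ledoux, presented and refined by Liu [7]. That computation takes a few lines once Kantorovich duality and the Hamilton–Jacobi equation for infimum convolutions are granted. Ours is similarly short and rests on neither theorem.

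Luu, Hartmann and Wang [8, Theorem 3.9] treat weights that may vanish and obtain a dimension-dependent bound of order $\sqrt\epsilon$. Our comparison of variances under a bounded tilt is the Holley–Stroock argument [9]. Our comparison of a Metropolis kernel with its proposal follows the idea of Vollmer [10]. Both comparisons are proved below.

### 1.3. Organization

Section 2 fixes notation. Sections 3 and 4 state the results and explain the arguments. Appendix A contains the formal statements and complete proofs. The main theorem is proved in Appendix A.2.

## 2. Background: Wasserstein Distance and Empirical Measures

Let $\mathcal P_2$ be the set of probability measures with finite second moment on a given Euclidean space. For $\mu,\nu\in\mathcal P_2$, the distance $W_2(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The definition gives

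$$W_2([S]_\sharp\mu,[S']_\sharp\mu)\le\|S-S'\|_{L^2(\mu)},\qquad W_2([S]_\sharp\mu,[S]_\sharp\nu)\le \mathrm{Lip}(S)\,W_2(\mu,\nu). \tag{2}$$

For $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, write $L_{\mathbf z}=\frac1n\sum_i\delta_{z_i}$. Matching points with equal indices gives

$$W_2(L_{\mathbf z},L_{\mathbf z'})\le n^{-1/2}\|\mathbf z-\mathbf z'\|. \tag{3}$$

The law of large numbers, whose short proof we recall in Appendix A.1, says that

$$\mathbb E_{\mathbf Z\sim\mu^{\otimes n}}\,W_2(L_{\mathbf Z},\mu)\longrightarrow0\qquad(\mu\in\mathcal P_2). \tag{4}$$

## 3. Source Distribution Steering

### 3.1. Equivalence of Source and Data Tilting

Let $\tilde q\propto e^{\beta R\circ T}q$. For bounded measurable $f$, the relation $p=[T]_\sharp q$ gives

$$\mathbb E_{\tilde p}f=\frac{\mathbb E_q[(f\circ T)\,e^{\beta R\circ T}]}{\mathbb E_q[e^{\beta R\circ T}]}=\mathbb E_{\tilde q}[f\circ T].$$

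Thus $\tilde p=[T]_\sharp\tilde q$, as observed in [2].

### 3.2. Robustness to the Learned Map

**Theorem 3.1 (Informal).** *Suppose that $q$ satisfies a Poincaré inequality, $T_\theta$ is Lipschitz, and $R$ is bounded and Lipschitz. Then (1) holds, with $C$ depending only on $\beta$ and the constants in these assumptions.*

The formal version is Theorem A.3. By (2), the task is to bound $W_2(\tilde q,\tilde q_\theta)$. As in [1], we join these measures by $\mu_s\propto e^{sD}\tilde q$, where $D=\beta(R\circ T_\theta-R\circ T)$. We then consider

$$m_n(s)=\mathbb E_{\mathbf Z\sim\mu_s^{\otimes n}}\,W_2(\tilde q,L_{\mathbf Z}).$$

By (4), $m_n(1)-m_n(0)$ tends to the distance we want. The derivative $m_n'(s)$ is a covariance with $\sum_iD(Z_i)$, which the Cauchy–Schwarz and Poincaré inequalities bound uniformly in $n$.

## 4. Source Parallel Tempering

### 4.1. Algorithm

Let $q=\mathcal N(0,I)$. Fix $0=\beta_0<\dots<\beta_K=\beta$ and angles $\vartheta_k\in(0,\pi)$. Put $r=R\circ T_\theta$ and $\pi_k\propto e^{\beta_kr}q$, so that $\pi_K=\tilde q_\theta$. SPT [1] starts from independent states $z^{(0)},\dots,z^{(K)}\sim q$ and repeats two steps.

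**1. Local Exploration.** Independently for each $k$, propose $y=\cos\vartheta_k\,z^{(k)}+\sin\vartheta_k\,\xi$ with $\xi\sim q$. Accept with probability $\min\{1,e^{\beta_k(r(y)-r(z^{(k)}))}\}$.

**2. Replica Exchange.** For $k=0,\dots,K-1$ in turn, swap $z^{(k)}$ and $z^{(k+1)}$ with probability $\min\{1,e^{(\beta_{k+1}-\beta_k)(r(z^{(k)})-r(z^{(k+1)}))}\}$.

Each decision uses fresh randomness. (The pseudocode of [1] does not redraw its uniform variable before a swap; we follow the description in its text.) Let $\tilde q_t^{\rm SPT}$ be the law of $z^{(K)}$ after $t$ iterations, and let $\tilde p_t^{\rm SPT}=[T_\theta]_\sharp\tilde q_t^{\rm SPT}$.

### 4.2. Theoretical Analysis

**Theorem 4.1 (Informal).** *For a bounded reward, there are explicit constants $C'$ and $\rho\in(0,1)$, independent of the dimension, such that $W_2(\tilde q_t^{\rm SPT},\tilde q_\theta)\le C'\rho^t$ for all $t\ge0$.*

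**Corollary 4.2 (Informal).** *If $T_\theta$ is $L_T$-Lipschitz and $R$ is also Lipschitz, then $W_2(\tilde p,\tilde p_t^{\rm SPT})\le C\epsilon+L_TC'\rho^t$.*

Local exploration contracts the joint density toward equilibrium in $L^2$, and swaps cannot undo this. The statistic of Section 3.2 converts that decay into a bound on $W_2$.

*Remark 4.3.* Equation (36) of [1] applies the spectral gap of the joint chain to its last coordinate, using only that coordinate's initial $\chi^2$-divergence. The last coordinate is not in general a Markov chain. What the gap gives is a bound in terms of the initial divergence of all the coordinates together. This is why our $C'$ depends on the ladder. Proposition A.10 recovers the printed prefactor under an explicit condition.

## 5. Concluding Remarks

The linear error bound for source-space guidance follows from one covariance estimate on a finite sample. The same statistic handles the sampling error, so a single lemma supplies both transport estimates in the end-to-end bound. We leave open whether the sampling prefactor printed in [1] is valid for every ladder.

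## References

[1] S.-H. Wang, J. A. Keller, T. Transue, D. B. Brown, T. Strohmer and B. Wang. Test-time guidance for flow-based generative models via parallel tempering on source distributions. *ICML*, PMLR 306, 2026.

[2] Z. Wang et al. Source-guided flow matching. Cited as reference 47 in [1].

[3] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37:2480–2498, 2009.

[4] D. Lacker and L. C. Yeung. A characterization of transportation-information inequalities for Markov processes in terms of dimension-free concentration. arXiv:2012.02304.

[5] E. Dolera and E. Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380.

[6] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631.

[7] Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electron. J. Probab.* 25(1):1–16, 2020.

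[8] H. P. H. Luu, M. Hartmann and Z. Wang. Posterior sampling by source-space MCMC via prior-based few-step transport maps. arXiv:2610.01034.

[9] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[10] S. J. Vollmer. Dimension-independent MCMC sampling for inverse problems with non-Gaussian priors. *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.

[11] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[12] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## A. Proofs and Theoretical Analysis

### A.1. Preliminaries and Assumptions

**Assumption A.1.** The probability measure $q$ on $\mathbb R^d$ satisfies $\operatorname{Var}_qf\le C_q\,\mathbb E_q\|\nabla f\|^2$ for all bounded smooth $f$.

**Assumption A.2.** The map $T$ is measurable, $p=[T]_\sharp q$, and $T_\theta$ is $L_T$-Lipschitz. The reward is $L_R$-Lipschitz, and $|R|\le M_R$ for some $M_R>0$.

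Throughout, $b=\beta M_R$, and we may suppose $\epsilon<\infty$. For completeness we verify two standard facts.

*Second moments.* Apply Assumption A.1 to $N\tanh(z_j/N)$, where $z_j$ is a coordinate, and let $N\to\infty$. Fatou's lemma gives $\mathbb E(Z_j-Z_j')^2\le2C_q$ for independent $Z,Z'\sim q$. Hence $q\in\mathcal P_2$. The same holds for every probability measure with bounded density relative to $q$, and for its images under $T_\theta$ and $T$.

*The limit (4).* Choose a measurable map $\kappa$ with finite range and $\mathbb E_\mu\|Z-\kappa(Z)\|^2\le\delta^2$. By (2), applying $\kappa$ moves $\mu$ by at most $\delta$, and moves $L_{\mathbf Z}$ by at most $\delta$ in mean. On the range of $\kappa$, $W_2^2$ is at most the squared diameter times the total variation distance. The latter tends to zero in mean, because finitely many empirical frequencies converge. So the upper limit in (4) is at most $2\delta$, for every $\delta>0$.

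### A.2. Formal Version of Theorem 3.1

**Theorem A.3.** *Under Assumptions A.1 and A.2,*

$$W_2\big(\tilde p,[T_\theta]_\sharp\tilde q_\theta\big)\le\Big(1+\beta L_TL_R\sqrt{C_qe^{2b}}\Big)e^{b}\,\epsilon. \tag{5}$$

We first construct the statistic, then record the effect of a bounded tilt.

**Lemma A.4.** *Let $\mu_0,\mu_1\in\mathcal P_2$. There are bounded symmetric functions $F_n$ on $(\mathbb R^d)^n$ with the following properties.*

1. *$\mathbb E_{\mu_1^{\otimes n}}F_n-\mathbb E_{\mu_0^{\otimes n}}F_n\to W_2(\mu_0,\mu_1)$.*
2. *For every probability measure $\mu$, the function $u_\mu(z)=n\,\mathbb E_{\mu^{\otimes(n-1)}}F_n(z,Z_2,\dots,Z_n)$ is bounded and smooth, and $\mathbb E_\mu\|\nabla u_\mu\|^2\le1$.*

*Proof of Lemma A.4.* Put $W=W_2(\mu_0,\mu_1)$ and $G_n(\mathbf z)=\min\{W,W_2(\mu_0,L_{\mathbf z})\}$. By the triangle inequality,

$$0\le G_n\le W_2(\mu_0,L_{\mathbf z}),\qquad 0\le W-G_n\le W_2(\mu_1,L_{\mathbf z}).$$

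So $G_n$ has property 1 by (4). It is $n^{-1/2}$-Lipschitz by (3).

Let $F_n$ be the convolution of $G_n$ with a smooth radial probability density supported in the unit ball. Then $F_n$ is symmetric, smooth, and bounded along with each of its derivatives. Since $|F_n-G_n|\le n^{-1/2}$, property 1 persists. Since $\|\nabla F_n\|^2\le1/n$, Jensen's inequality and symmetry give

$$\mathbb E_\mu\|\nabla u_\mu\|^2\le n^2\,\mathbb E_{\mu^{\otimes n}}\|\nabla_{z_1}F_n\|^2=n\,\mathbb E_{\mu^{\otimes n}}\|\nabla F_n\|^2\le1.\qquad\square$$

**Lemma A.5.** *Let $\mu\propto e^Vq$ with $|V|\le c$. There is $a\in(0,1]$ such that $aq\le\mu\le ae^{2c}q$ and*

$$\operatorname{Var}_\mu f\le ae^{2c}\operatorname{Var}_qf\le C_qe^{2c}\,\mathbb E_\mu\|\nabla f\|^2. \tag{6}$$

*The first inequality holds for $f\in L^2(q)$, and the second for bounded smooth $f$.*

*Proof of Lemma A.5.* Take $a=e^{-c}/\mathbb E_qe^V$. For the first inequality, use $\operatorname{Var}_\mu f\le\mathbb E_\mu(f-\mathbb E_qf)^2$. For the second, use Assumption A.1 and $aq\le\mu$. $\square$

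*Proof of Theorem A.3.* Let $D=\beta(R\circ T_\theta-R\circ T)$ and $\mu_s\propto e^{\beta R\circ T+sD}q$ for $s\in[0,1]$. Then $\mu_0=\tilde q$ and $\mu_1=\tilde q_\theta$. The exponent lies in $[-b,b]$, so Lemma A.5 applies to each $\mu_s$ with $c=b$.

Take $F_n$ from Lemma A.4 and put $m_n(s)=\mathbb E_{\mu_s^{\otimes n}}F_n$. Both $F_n$ and $D$ are bounded, so we may differentiate under the integral. By symmetry,

$$m_n'(s)=\operatorname{Cov}_{\mu_s^{\otimes n}}\Big(F_n,\sum_{i=1}^nD(Z_i)\Big)=\operatorname{Cov}_{\mu_s}(u_{\mu_s},D).$$

Property 2 and Lemma A.5 give

$$\operatorname{Var}_{\mu_s}u_{\mu_s}\le C_qe^{2b},\qquad \operatorname{Var}_{\mu_s}D\le e^{2b}\,\mathbb E_qD^2\le e^{2b}\beta^2L_R^2\epsilon^2.$$

Apply Cauchy–Schwarz, integrate over $s$, and let $n\to\infty$. Property 1 yields

$$W_2(\tilde q,\tilde q_\theta)\le\sqrt{C_q}\,e^{2b}\beta L_R\,\epsilon.$$

Finally, $\tilde p=[T]_\sharp\tilde q$ and $\tilde q\le e^{2b}q$. The triangle inequality and (2) therefore give

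$$W_2\big(\tilde p,[T_\theta]_\sharp\tilde q_\theta\big)\le\|T-T_\theta\|_{L^2(\tilde q)}+L_TW_2(\tilde q,\tilde q_\theta)\le e^b\epsilon+L_T\sqrt{C_q}\,e^{2b}\beta L_R\,\epsilon.\qquad\square$$

*Remark A.6 (The square root).* The bound printed in [1, Theorem A.7] is (5) without the square root. The root is lost in equation (26) there, where the Poincaré inequality is applied to norms. The following example shows that the printed bound can fail when $C_q$ is small.

For $0<\epsilon<1$, take $d=\beta=M_R=1$, $q=\mathcal N(0,\epsilon^2)$, and

$$T_\theta(z)=\max\{z/\epsilon,\epsilon z\},\qquad T=T_\theta-\epsilon,\qquad R(x)=\max\{-1,\min\{x/\epsilon,0\}\}.$$

Here $C_q=\epsilon^2$ and $L_T=L_R=1/\epsilon$. The printed bound is $(1+e^2)e\,\epsilon$, which tends to zero with $\epsilon$.

Write $z=\epsilon X$ with $X$ standard normal. Almost surely, both maps tend to $X_+$, while $R(T_\theta(z))\to0$ and $R(T(z))\to-\mathbf 1_{X<0}$. By dominated convergence, the means of $[T_\theta]_\sharp\tilde q_\theta$ and $\tilde p$ tend to $\mathbb EX_+$ and $2\,\mathbb EX_+/(1+e^{-1})$ respectively. Since $W_2$ dominates the distance between means, it does not tend to zero.

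### A.3. Formal Versions of Theorem 4.1 and Corollary 4.2

Now $q=\mathcal N(0,I)$. We use two standard consequences of the Hermite expansion [11]. First, $C_q=1$. Second, if $X,\xi\sim q$ are independent and $Y=\cos\vartheta\,X+\sin\vartheta\,\xi$, then

$$|\operatorname{Cov}(f(X),f(Y))|\le|\cos\vartheta|\operatorname{Var}_qf\qquad(f\in L^2(q)). \tag{7}$$

Indeed, the operator $f\mapsto\mathbb E[f(Y)\mid X=\cdot\,]$ multiplies Hermite polynomials of degree $j$ by $\cos^j\vartheta$.

**Theorem A.7.** *Let $r$ be measurable with $|r|\le M_R$, and put $b_k=\beta_kM_R$. Then $W_2(\tilde q_t^{\rm SPT},\tilde q_\theta)\le C'\rho^t$ for all $t\ge0$, where*

$$\rho=1-\min_k e^{-2b_k}(1-|\cos\vartheta_k|)\in(0,1),\qquad C'=2e^b\Big(\prod_{k=0}^K\cosh^2b_k-1\Big)^{1/2}.$$

The conversion to $W_2$ is a known transport-variance inequality, obtained with this constant by Ledoux (see [7], and compare [6]). It follows from Lemma A.4.

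**Lemma A.8.** *If $\nu=g\,\pi_K$ is a probability measure with $g$ bounded, then $W_2(\nu,\pi_K)\le2e^b\|g-1\|_{L^2(\pi_K)}$.*

*Proof of Lemma A.8.* Put $\mu_s=(1-s)\pi_K+s\nu$. With $F_n$ from Lemma A.4, the function $m_n(s)=\mathbb E_{\mu_s^{\otimes n}}F_n$ is a polynomial, and

$$m_n'(s)=\int u_{\mu_s}\,d(\nu-\pi_K)=\operatorname{Cov}_{\pi_K}(u_{\mu_s},g).$$

For $s<1$ we have $\pi_K\le\mu_s/(1-s)$. So (6) and property 2 give $\operatorname{Var}_{\pi_K}u_{\mu_s}\le e^{2b}/(1-s)$. Apply Cauchy–Schwarz, use $\int_0^1(1-s)^{-1/2}ds=2$, and let $n\to\infty$. $\square$

*Proof of Theorem A.7.* **One chain.** Let $Q_k$ be the proposal kernel of chain $k$ and $P_k$ its Metropolis kernel. Write $\pi_k=wq$, and take $a\le w$ from Lemma A.5 with $c=b_k$. The measure $\pi_k(dx)P_k(x,dy)$ is the sum of a measure on the diagonal and

$$\min\{w(x),w(y)\}\,q(dx)Q_k(x,dy).$$

It is therefore symmetric and dominates $a\,q(dx)Q_k(x,dy)$. For $f\in L^2(\pi_k)$ with mean zero, (7) and (6) give

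$$
\begin{aligned}
\|f\|_{L^2(\pi_k)}^2\pm\langle f,P_kf\rangle_{\pi_k}
&=\tfrac12\iint(f(x)\pm f(y))^2\,\pi_k(dx)P_k(x,dy)\\
&\ge a(1-|\cos\vartheta_k|)\operatorname{Var}_qf\\
&\ge(1-\rho)\|f\|_{L^2(\pi_k)}^2.
\end{aligned}
$$

As $P_k$ is self-adjoint, its norm on mean-zero functions is at most $\rho$.

**All chains.** Let $\Pi=\bigotimes_k\pi_k$. Split each $L^2(\pi_k)$ into constants and mean-zero functions. This splits $L^2(\Pi)$ into orthogonal subspaces invariant under $\bigotimes_kP_k$. On each of them except the constants, that operator has norm at most $\rho$. Each swap is a Metropolis step for $\Pi$, so it is a self-adjoint contraction of $L^2(\Pi)$ that fixes constants.

By reversibility, these same operators update densities relative to $\Pi$. The joint density $h_t$ after $t$ iterations therefore satisfies

$$\|h_t-1\|_{L^2(\Pi)}\le\rho^t\|h_0-1\|_{L^2(\Pi)}.$$

It is also bounded, because $h_0$ is. By independence and the arithmetic–geometric mean inequality,

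$$1+\|h_0-1\|_{L^2(\Pi)}^2=\prod_k\mathbb E_q[e^{\beta_kr}]\,\mathbb E_q[e^{-\beta_kr}]\le\prod_k\cosh^2b_k.$$

The density of $\tilde q_t^{\rm SPT}$ relative to $\pi_K$ is $g=\mathbb E_\Pi[h_t\mid z^{(K)}]$. Jensen's inequality gives $\|g-1\|_{L^2(\pi_K)}\le\|h_t-1\|_{L^2(\Pi)}$, and Lemma A.8 finishes the proof. $\square$

**Corollary A.9.** *Under Assumption A.2 with $q=\mathcal N(0,I)$, for all $t\ge0$,*

$$W_2(\tilde p,\tilde p_t^{\rm SPT})\le(1+\beta L_TL_Re^b)e^b\,\epsilon+L_TC'\rho^t.$$

*Proof of Corollary A.9.* Use the triangle inequality through $[T_\theta]_\sharp\tilde q_\theta$, followed by Theorem A.3, (2) and Theorem A.7. $\square$

### A.4. The Ladder-Independent Prefactor

The results above do not depend on this subsection. Here we also use Talagrand's inequality [12]: for $q=\mathcal N(0,I)$ and every probability measure $\nu$, one has $W_2^2(\nu,q)\le2\,\mathrm{KL}(\nu\|q)$.

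**Proposition A.10.** *Suppose that $B:=b+\sqrt{Kb^2+4b}<\sqrt2e^{2b}$. Then Theorem A.7 and Corollary A.9 hold with $C'$ replaced by $\sqrt2e^{2b}$, the prefactor printed in [1], and $\rho$ replaced by another number in $(0,1)$. The condition holds for every $b>0$ when $K\le30$.*

*Proof of Proposition A.10.* The function $\Lambda(s)=\log\mathbb E_qe^{s\beta_kr}$ satisfies $\Lambda(0)=0$ and $\Lambda''\le b^2$. By Taylor's formula, both

$$\mathrm{KL}(q\|\pi_k)=\Lambda(1)-\Lambda'(0)\quad\text{and}\quad\mathrm{KL}(\pi_k\|q)=\Lambda'(1)-\Lambda(1)$$

are at most $b^2/2$. Since $\pi_0=q$ and SPT preserves $\Pi$, the data processing inequality gives $\mathrm{KL}(\tilde q_t^{\rm SPT}\|\pi_K)\le Kb^2/2$. Since $\pi_K\le e^{2b}q$, it follows that $\mathrm{KL}(\tilde q_t^{\rm SPT}\|q)\le Kb^2/2+2b$.

Talagrand's inequality and the triangle inequality through $q$ now give $W_2(\tilde q_t^{\rm SPT},\pi_K)\le B$ for all $t$. Together with Theorem A.7, this yields

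$$W_2(\tilde q_t^{\rm SPT},\pi_K)\le B^{1-\gamma}(C')^{\gamma}\rho^{\gamma t}\qquad(0<\gamma<1).$$

For small $\gamma$ the prefactor is below $\sqrt2e^{2b}$. The corollary follows as before.

If $K\le30$, then $B\le6.5b+0.4$. The condition then holds because

$$\min_b\big(\sqrt2e^{2b}-6.5b\big)=3.25\big(1-\log(3.25/\sqrt2)\big)>0.5.\qquad\square$$
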